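# A Short Proof of the Harms–Kanzow–Stein Theorem on the Regularized Gap Function for Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional quasi-variational inequalities with continuously differentiable data and convex inequality constraints. Harms, Kanzow, and Stein proved that, under two regularity assumptions, the regularized gap function is Gâteaux differentiable at each of its local minimizers on the feasible set, apart from two sets of degenerate points. We give a short proof of their theorem. Beyond elementary calculus and linear algebra, it needs only the existence of Lagrange multipliers under the Slater condition. The proof yields strict differentiability. It also shows that, of the two regularity assumptions, only the Abadie constraint qualification is needed.

**Key Words:** Quasi-variational inequality, regularized gap function, Slater condition, Lagrange multiplier, strict differentiability.

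## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $s_i:\mathbb R^n\times\mathbb R^n\to\mathbb R$, $i=1,\dots,m$, be given, and put

$$S(x):=\{y\in\mathbb R^n\mid s_i(x,y)\le 0\ \ \forall i=1,\dots,m\}.$$

The associated quasi-variational inequality (QVI) asks for a point $x\in S(x)$ with $F(x)^T(y-x)\ge0$ for all $y\in S(x)$. Its feasible set and the domain of $S$ are

$$X:=\{x\mid x\in S(x)\}\quad\text{and}\quad M:=\{x\mid S(x)\ne\emptyset\},$$

so that $X\subseteq M$. The following hypotheses are in force in all sections. They amount to Assumptions 1.1 and 5.1 of [9].

**Assumption 1.1**
*(a) $F$ and $s_1,\dots,s_m$ are continuously differentiable.*
*(b) $s_i(x,\cdot)$ is convex for every $x\in\mathbb R^n$ and every $i$.*

The regularized gap function $g_\alpha$ goes back to Auchmuty [1] and Fukushima [4] for variational inequalities, and to Dietrich [3] and Taji [17] for QVIs. It turns the QVI into a minimization problem over $X$, but for QVIs it may have kinks. Harms, Kanzow, and Stein [9, Theorem 5.11] showed that, under two regularity assumptions, a local minimizer can be a kink only if it lies in one of two explicit exceptional sets. They had earlier obtained such a result for generalized Nash games [8]; see also the thesis [7].

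The proof in [9] draws on several results of parametric optimization:

- stability theorems for feasible and optimal set mappings [10];
- Gauvin's theorem on bounded multipliers [5];
- local boundedness and closedness of the multiplier mapping [11];
- the formula for the Hadamard directional derivative of an optimal value function [6, 11, 16].

That formula is then combined with the Farkas lemma to produce a descent direction.

The aim of this paper is a proof that uses none of these results. It rests on a single inequality between the values of $g_\alpha$ at two points (Lemma 4.1). Applied at a local minimizer outside the exceptional sets, and under the Abadie constraint qualification, the inequality shows that all multipliers give the same candidate for the gradient. Applied twice, with the two points interchanged, it shows that this candidate is the gradient. The multiplier itself need not be unique, so the linear independence condition [9, Assumption 5.8] can be dropped. The conclusion also improves from Gâteaux to strict differentiability.

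The individual devices are not new. Bounding multipliers by means of a Slater point is classical. Comparing Lagrangians at two parameter values is the usual route to envelope theorems for saddle points, see [6, 11, 12, 13]. Testing minimality against upper estimates of the objective is the principle behind Mordukhovich's upper subgradient conditions [14], and Clausen and Strub [2] use smooth one-sided estimates to obtain differentiability at optimal choices. The subtraction of the relations for two multipliers is taken from [9]. Our contribution is to combine these devices so that no directional derivative has to be computed, or even shown to exist.

Section 2 fixes the definitions, Section 3 contains a compactness lemma, and Section 4 proves the theorem. Some remarks follow in Section 5.

Gradients are columns, $\nabla F(x)$ is the transposed Jacobian, and $\|\cdot\|$ is the Euclidean norm. A function $f$, real-valued near $\bar x$, is *strictly differentiable* at $\bar x$ with gradient $p$ if

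$$f(z)-f(x)-p^T(z-x)=o(\|z-x\|)\qquad\text{as } x,z\to\bar x .$$

Taking $x=\bar x$ shows that this implies Fréchet, and hence Gâteaux, differentiability.

## 2 Preliminaries on the Gap Function

### 2.1 Gap Function and Multipliers

Fix $\alpha>0$. For $x\in M$, the regularized gap function is

$$g_\alpha(x):=-\min_{y\in S(x)}\varphi_\alpha(x,y),\qquad \varphi_\alpha(x,y):=F(x)^T(y-x)+\frac\alpha2\|y-x\|^2 .$$

Since $S(x)$ is closed and convex and $\varphi_\alpha(x,\cdot)$ is strongly convex, there is exactly one minimizer $y_\alpha(x)$. The Lagrangian of this problem is

$$L(x,y,\lambda):=\varphi_\alpha(x,y)+\sum_{i=1}^m\lambda_i s_i(x,y),$$

and its Karush–Kuhn–Tucker system reads

$$\nabla_yL(x,y,\lambda)=0,\qquad \lambda_i\ge0,\quad s_i(x,y)\le0,\quad \lambda_is_i(x,y)=0\quad\forall i. \tag{1}$$

Let $\Lambda(x)$ be the set of all $\lambda$ for which $(y_\alpha(x),\lambda)$ solves (1). A *Slater point* of $S(x)$ is a point $\hat y$ with $s_i(x,\hat y)<0$ for all $i$. The only result that we import is the multiplier rule of convex programming [15, Theorems 28.2 and 28.3]:

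$$\text{if } S(x) \text{ has a Slater point, then } \Lambda(x)\neq\emptyset. \tag{2}$$

If $(y,\lambda)$ solves (1), then $y$ is a stationary point of the convex function $L(x,\cdot,\lambda)$. Therefore

$$\varphi_\alpha(x,y)=L(x,y,\lambda)\le L(x,u,\lambda)\qquad\forall u\in\mathbb R^n. \tag{3}$$

For $u\in S(x)$ the right-hand side is at most $\varphi_\alpha(x,u)$. Hence every solution of (1) has $y=y_\alpha(x)$, and the left-hand side of (3) equals $-g_\alpha(x)$.

The candidates for the gradient of $g_\alpha$ are values of the continuous mapping

$$G(x,y,\lambda):=-\nabla_xL(x,y,\lambda)=F(x)-(\nabla F(x)-\alpha I)(y-x)-\sum_{i=1}^m\lambda_i\nabla_xs_i(x,y). \tag{4}$$

### 2.2 Degenerate Points

For $x\in M$, consider the index sets

$$\mathcal I_\alpha(x):=\{i\mid s_i(x,y_\alpha(x))=0\},\qquad I_0(x):=\{i\mid s_i(x,x)=0\}$$

and the subspaces

$$\begin{aligned}
V(x)&:=\operatorname{span}\{\nabla_xs_i(x,x)+\nabla_ys_i(x,x)\mid i\in I_0(x)\},\\
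W(x)&:=\operatorname{span}\{\nabla_xs_i(x,y_\alpha(x))\mid i\in\mathcal I_\alpha(x)\}.
\end{aligned}$$

The linear independence constraint qualification (LICQ) holds at $y_\alpha(x)$ if the vectors $\nabla_ys_i(x,y_\alpha(x))$, $i\in\mathcal I_\alpha(x)$, are linearly independent. As in [9], we set

$$\begin{aligned}
D_1&:=\{x\in M\mid S(x)\text{ has no Slater point}\},\\
D_2&:=\{x\in M\mid \Lambda(x)\text{ is not a singleton}\},\\
D_3&:=\{x\in M\mid \text{LICQ fails at }y_\alpha(x)\},\\
D_4&:=\{x\in D_2\mid V(x)\cap W(x)\ne\{0\}\}.
\end{aligned}$$

Finally, the Abadie constraint qualification (ACQ) holds at $x\in X$ if the tangent cone

$$\mathcal T_X(x):=\{d\mid \exists\, t_k\searrow0,\ d^k\to d:\ x+t_kd^k\in X\ \ \forall k\}$$

equals the linearization cone

$$\mathcal L_X(x):=\{d\mid(\nabla_xs_i(x,x)+\nabla_ys_i(x,x))^Td\le0\ \ \forall i\in I_0(x)\}.$$

## 3 Continuity Properties

One estimate at a Slater point bounds the minimizers and the multipliers together.

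**Lemma 3.1** *Let Assumption 1.1 hold. Then $M\setminus D_1$ is open, and $y_\alpha$ is continuous on it. If $x^k\to\bar x$ in $M\setminus D_1$ and $\lambda^k\in\Lambda(x^k)$, then $\{\lambda^k\}$ is bounded and its accumulation points belong to $\Lambda(\bar x)$.*

**Proof.** Let $\bar x\in M\setminus D_1$, and let $\hat y$ be a Slater point of $S(\bar x)$. By continuity, there are $\varepsilon,c>0$ such that all $x$ near $\bar x$ satisfy $s_i(x,\hat y)\le-\varepsilon$ for all $i$, as well as $\|\nabla_y\varphi_\alpha(x,\hat y)\|\le c$. In particular, $M\setminus D_1$ is open.

For such $x$, put $y:=y_\alpha(x)$ and take any $\lambda\in\Lambda(x)$, which is possible by (2). Inequality (3) with $u=\hat y$, followed by the strong convexity of $\varphi_\alpha(x,\cdot)$, gives

$$\varepsilon\sum_{i=1}^m\lambda_i\ \le\ \varphi_\alpha(x,\hat y)-\varphi_\alpha(x,y)\ \le\ c\|y-\hat y\|-\frac\alpha2\|y-\hat y\|^2 .$$

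As $\lambda\ge0$, it follows that $\|y-\hat y\|\le2c/\alpha$ and $\sum_i\lambda_i\le2c^2/(\alpha\varepsilon)$.

Thus, for $x^k\to\bar x$ and $\lambda^k\in\Lambda(x^k)$, the sequence $(y_\alpha(x^k),\lambda^k)$ is bounded. By continuity, each of its accumulation points solves (1) at $\bar x$, and so lies in $\{y_\alpha(\bar x)\}\times\Lambda(\bar x)$. In particular, $y_\alpha(x^k)\to y_\alpha(\bar x)$. $\square$

## 4 Differentiability Properties

The basic inequality pairs a multiplier at one point with the minimizer at another.

**Lemma 4.1** *Let Assumption 1.1 hold, and let $x,z\in M$ and $\lambda\in\Lambda(x)$. Then there is a point $\xi$ on the segment $[x,z]$ with*

$$g_\alpha(z)-g_\alpha(x)\ \le\ G(\xi,y_\alpha(z),\lambda)^T(z-x). \tag{5}$$

**Proof.** Put $u:=y_\alpha(z)$. By (3), we have $-g_\alpha(x)\le L(x,u,\lambda)$. Since $u\in S(z)$ and $\lambda\ge0$, we also have $g_\alpha(z)=-\varphi_\alpha(z,u)\le-L(z,u,\lambda)$. Add these two inequalities and apply the mean value theorem to $L(\cdot,u,\lambda)$. $\square$

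Although (5) is one-sided, $x$ and $z$ may be interchanged. This gives a criterion for differentiability.

**Proposition 4.2** *Let Assumption 1.1 hold, and let $\bar x\in M\setminus D_1$. If $G(\bar x,y_\alpha(\bar x),\cdot)$ has a constant value $p$ on $\Lambda(\bar x)$, then $g_\alpha$ is strictly differentiable at $\bar x$ with gradient $p$.*

**Proof.** Let $x^k,z^k\to\bar x$ in the open set $M\setminus D_1$, and choose $\lambda^k\in\Lambda(x^k)$. Lemma 4.1 provides points $\xi^k\to\bar x$ with

$$g_\alpha(z^k)-g_\alpha(x^k)-p^T(z^k-x^k)\ \le\ \big\|G(\xi^k,y_\alpha(z^k),\lambda^k)-p\big\|\,\|z^k-x^k\| .$$

By Lemma 3.1, the arguments of $G$ are bounded and accumulate only in $\{\bar x\}\times\{y_\alpha(\bar x)\}\times\Lambda(\bar x)$, where $G$ equals $p$. Hence the right-hand side is $o(\|z^k-x^k\|)$. Interchanging the two sequences gives a bound of the same order for the negative of the left-hand side. $\square$

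**Corollary 4.3** *Let Assumption 1.1 hold, and let $\bar x\in M\setminus D_3$. Then $g_\alpha$ is continuously differentiable in a neighborhood of $\bar x$.*

**Proof.** By LICQ, there is a $d$ with $\nabla_ys_i(\bar x,y_\alpha(\bar x))^Td=-1$ for all $i\in\mathcal I_\alpha(\bar x)$. For small $t>0$, the point $y_\alpha(\bar x)+td$ is a Slater point of $S(\bar x)$, so $\bar x\notin D_1$.

By the continuity of $y_\alpha$, there is an open neighborhood $U\subseteq M\setminus D_1$ of $\bar x$ on which $\mathcal I_\alpha(x)\subseteq\mathcal I_\alpha(\bar x)$ and LICQ persists. For $x\in U$, the nonempty set $\Lambda(x)$ therefore consists of a single point $\lambda(x)$, which depends continuously on $x$ by Lemma 3.1. Proposition 4.2 gives $\nabla g_\alpha(x)=G(x,y_\alpha(x),\lambda(x))$ on $U$, and this expression is continuous. $\square$

We now come to the main result.

**Theorem 4.4** *Let Assumption 1.1 hold, and let $\bar x\notin D_1\cup D_4$ be a local minimizer of $g_\alpha$ on $X$. If $\bar x\in D_2$, assume that the ACQ holds at $\bar x$. Then $g_\alpha$ is strictly differentiable at $\bar x$, and $\nabla g_\alpha(\bar x)=G(\bar x,y_\alpha(\bar x),\lambda)$ for every $\lambda\in\Lambda(\bar x)$.*

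**Proof.** Write $p(\lambda):=G(\bar x,y_\alpha(\bar x),\lambda)$. By Proposition 4.2, it suffices to show that $p$ is constant on $\Lambda(\bar x)$. This is trivial if $\bar x\notin D_2$. So let $\bar x\in D_2$. Then the ACQ holds at $\bar x$, and $V(\bar x)\cap W(\bar x)=\{0\}$ because $\bar x\notin D_4$.

Let $\lambda\in\Lambda(\bar x)$ and $d\in V(\bar x)^\perp$. Since $V(\bar x)^\perp\subseteq\mathcal L_X(\bar x)=\mathcal T_X(\bar x)$, there are points $z^k=\bar x+t_kd^k\in X$ with $t_k\searrow0$ and $d^k\to d$. For large $k$, local minimality and Lemma 4.1 give

$$0\ \le\ \frac{g_\alpha(z^k)-g_\alpha(\bar x)}{t_k}\ \le\ G(\xi^k,y_\alpha(z^k),\lambda)^Td^k$$

with $\xi^k\to\bar x$. By Lemma 3.1, the right-hand side tends to $p(\lambda)^Td$, so $p(\lambda)^Td\ge0$. The same applies to $-d$. Hence $p(\lambda)$ is orthogonal to $V(\bar x)^\perp$, that is, $p(\lambda)\in V(\bar x)$.

For $\lambda,\mu\in\Lambda(\bar x)$, formula (4) and complementarity now yield

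$$p(\lambda)-p(\mu)=\sum_{i\in\mathcal I_\alpha(\bar x)}(\mu_i-\lambda_i)\nabla_xs_i(\bar x,y_\alpha(\bar x))\ \in\ V(\bar x)\cap W(\bar x)=\{0\}. \qquad\square$$

The theorem of Harms, Kanzow, and Stein follows at once.

**Corollary 4.5** *Let Assumption 1.1 hold, and suppose that the ACQ holds at all points of $X$ in $D_2\setminus(D_1\cup D_4)$. Let $\bar x$ be a local minimizer of $g_\alpha$ on $X$. Then $\bar x\in D_1\cup D_4$, or $g_\alpha$ is strictly, and in particular Gâteaux, differentiable at $\bar x$. If LICQ holds at $y_\alpha(\bar x)$, then $g_\alpha$ is continuously differentiable near $\bar x$.*

**Proof.** The first assertion follows from Theorem 4.4, and the second from Corollary 4.3. $\square$

**Remark 4.6** The hypothesis on the ACQ is [9, Assumption 5.10]. Theorem 5.11 of [9] also requires Assumption 5.8 of that paper, namely that the vectors $\nabla_xs_i(x,y_\alpha(x))$, $i\in\mathcal I_\alpha(x)$, be linearly independent for all $x\in D_2\setminus(D_1\cup D_4)$. Thus Corollary 4.5 contains that theorem in full. If the additional assumption does hold, the last display in the proof of Theorem 4.4 forces $\lambda=\mu$. We then also recover the fact, implicit in [9], that no local minimizer lies in $D_2\setminus(D_1\cup D_4)$. $\Diamond$

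The next example shows that such minimizers can occur once Assumption 5.8 of [9] is dropped. It also shows that neither $D_4$ nor LICQ can be deleted from Corollary 4.5.

**Example 4.7** Let $n=3$, $F\equiv(1,0,0)^T$, and

$$s_1(x,y)=x_2^2-y_1,\qquad s_2(x,y)=x_3^2-y_1 .$$

With $r(x):=x_1-\max\{x_2^2,x_3^2\}$, we have $M=\mathbb R^3$, $D_1=\emptyset$, $X=\{x\mid r(x)\ge0\}$, and

$$g_\alpha(x)=r(x)-\frac\alpha2r(x)^2\qquad\text{whenever } r(x)\le 1/\alpha .$$

Both constraints of $X$ have derivative $-1$ in the direction $(1,0,0)^T$. Hence the Mangasarian–Fromovitz condition, and with it the ACQ, holds throughout $X$.

Since $g_\alpha\ge0$ on $X$, every point $x(t):=(t^2,t,t)^T$ is a global minimizer. At these points $y_\alpha(x(t))=x(t)$ and $\Lambda(x(t))=\{\lambda\ge0\mid\lambda_1+\lambda_2=1\}$, so $x(t)\in D_2$.

At $x(0)=0$, both gradients $\nabla_xs_i$ vanish. Hence $0\notin D_4$, and Assumption 5.8 of [9] fails. Theorem 4.4 nevertheless applies and gives strict differentiability at $0$, with gradient $(1,0,0)^T$.

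For $t\ne0$, on the other hand,

$$g_\alpha\big(x(t)+\tau(0,1,-1)^T\big)=-2|t||\tau|+O(\tau^2)\qquad\text{as }\tau\to0 .$$

These minimizers are therefore kinks, and by Theorem 4.4 they lie in $D_4$. In particular, $g_\alpha$ is not differentiable on any neighborhood of $0$. $\Diamond$

## 5 Final Remarks

The proofs above use only two properties of $\varphi_\alpha$: it is continuously differentiable, and $\varphi_\alpha(x,\cdot)$ is strongly convex with a modulus independent of $x$. With $G:=-\nabla_xL$, they therefore apply unchanged to any function with these properties. This includes the regularized Nikaido–Isoda reformulation of a player convex generalized Nash game, provided that the cost functions are continuously differentiable and the constraints satisfy Assumption 1.1.

The Slater condition enters through (2) and Lemma 3.1. Our argument gives no information at points of $D_1$, a case that is also left open in [9].
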